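# Searching for a Single Community with the Wrong Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Community Search method of Ray, Sanghavi and Shakkottai finds one community of a stochastic block model from biased node weights. It whitens a weighted second moment at rank $k$, the number of communities. We ask what happens at other ranks, and whether $k$ is the right rank at all.

It is not. We determine the phase diagram of the method, run without sample splitting, when there are many communities. Every sublinear rank above $k$ behaves asymptotically like $k$ and succeeds exactly above the Kesten–Stigum threshold. At ranks proportional to the number of nodes there is a different sharp transition, which we compute. For any positive weight bias, some such rank recovers all but a vanishing fraction of the target *below* the Kesten–Stigum threshold. We also find the exact threshold for an outlying eigenvalue among all polynomials in the centered adjacency matrix and the weight matrix, and attain it in nearly linear time.

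## 1 Introduction

In the search problem of [Ray et al., 2018], a graph contains $k$ communities and only one of them, the target, is wanted. Each node carries a random weight whose mean is higher inside the target. Their algorithm forms two second moments of the adjacency matrix, one plain and one weighted. It whitens the weighted moment with a rank-$k$ decomposition of the plain one and extracts a leading eigenvector.

The analysis in that paper takes $k$ as known. One of its experiments (Figure 6) supplies a wrong value, and finds that overestimates do far less harm than underestimates. No explanation is given. We therefore treat the rank $r$ as a free parameter and ask: *for which $r$ does the search succeed?*

One might expect directions beyond the first $k$ to contribute only noise. But a community that is too weak to create an eigenvector still places more than its share of mass near the edge of the spectrum. The graph alone cannot locate this mass, and the weights can. To use it, the algorithm must keep a constant fraction of all directions.

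**Our contributions** are the following.

(i) Overestimating the rank is asymptotically free as long as $r=o(n)$. The threshold and the limiting overlap are those of $r=k$ (Theorem 1).

(ii) For $r\sim cn$ we give the threshold and the limiting overlap (Theorem 2). Above the threshold the error fraction tends to zero. Below it the eigenvector has vanishing mass on the target.

(iii) For any weight bias, some rank $cn$ succeeds whenever rank $k$ does, and also strictly below the Kesten–Stigum (KS) threshold (Corollary 3).

(iv) We locate the exact signal strength at which some polynomial in the adjacency and weight matrices acquires an outlying eigenvalue (Theorem 4).

### 1.1 Related work

**Unsupervised graph clustering:** [Fishkind et al., 2013] show that spectral clustering remains consistent given a fixed upper bound on the rank. There the extra directions are tolerated and bring no gain. For $k\le n^{1/2-\epsilon}$, [Chin et al., 2025] prove that low-degree polynomials cannot recover communities below the KS threshold from the graph alone.

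**Side information:** Local algorithms with revealed or noisy labels are studied in [Kanade et al., 2016] and [Mossel and Xu, 2016]. For a single dense subgraph planted in an Erdős–Rényi graph, [Hajek et al., 2018] show that belief propagation outperforms linear methods. [Saad and Nosratinia, 2018] show that side information lowers its threshold by a factor $1+\chi^2$. The same factor appears in Theorem 4.

**Spiked random matrices:** Our transition is of the type found by [Baik et al., 2005]. The closest calculation is in phase retrieval. Following [Lu and Li, 2020] and [Mondelli and Montanari, 2019], [Dudeja et al., 2020] compress a diagonal matrix to a Haar-distributed subspace that contains the signal. This corresponds to our case $a=1$ below. Our subspace comes from the graph, contains only part of the signal, and is affected by a growing number of other communities. The outlier equation behind Theorem 4(b) is that of a deformed Wigner matrix [Capitaine et al., 2011]. [Ma and Kunisky, 2025] use such a deformation, built from degrees, to improve PCA.

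**Free probability:** The limiting structure in our proofs is the conditional freeness of [Bożejko et al., 1996], which [Cébron et al., 2022] connected to outliers. The bulk spectrum is a free compression [Nica and Speicher, 1996]. Theorem 4(a) adapts the square-summability criterion of [Haagerup, 1979].

## 2 Settings and Algorithm

**Stochastic Block Model:** The $n$ nodes form communities $V_1,\dots,V_k$ of size $n/k$. Edges are independent, with probability $p$ inside a community and $q<p$ otherwise. Let $X$ be the adjacency matrix and put
$$d=nq(1-q),\qquad \theta_n=\frac{n(p-q)}{k\sqrt d}.$$
In our regime the KS threshold is $\theta_n=1$.

**Target community and side information:** The target is $V_1$, with unit indicator vector $u=\sqrt{k/n}\,\mathbf 1_{V_1}$. The weights $w_j$ are independent of each other and of the graph. They have law $P$ on $V_1$ and law $Q$ elsewhere, with means $m_P$ and $m_Q$. Write $W=\mathrm{diag}(w)$.

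### 2.1 Algorithm

We run the proto-algorithm of [Ray et al., 2018] on the observed moments $A=XX^T/n$ and $B=XWX^T/n$. Let $U\Lambda \tilde U^T$ be the rank-$r$ SVD of $X$. The whitening matrix of $A$ is $\sqrt n\,U\Lambda^{-1}$, and it transforms $B$ into $\tilde U^TW\tilde U$. So the method takes the following form.

> **Algorithm 1: Rank-$r$ Community Search**
>
> **Input:** $X$, weights $w$, rank $r$, threshold $\tau$.
> 1. Let $\Pi$ be the projection onto the $r$ leading singular vectors of $X$.
> 2. Let $y$ be a leading unit eigenvector of $\Pi W\Pi$.
> 3. Return $\hat V_1=\{j:|y_j|>\tau\}$.

Ray et al. split the nodes into four parts to remove dependencies. We analyze the dependencies directly, and our results concern the unsplit method.

We say that $y$ **finds** the target if, for every sufficiently small constant $\gamma>0$, the threshold $\tau=\gamma\sqrt{k/n}$ gives $|\hat V_1\triangle V_1|=o(n/k)$ with high probability. We say that $y$ **misses** the target if $\sum_{j\in V_1}y_j^2\to0$ in probability. In that case $|\hat V_1\cap V_1|=o(n/k)$ for every constant $\gamma>0$.

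**Intuition:** Let $r=cn$. A generic unit vector has mass $c$ in the range of $\Pi$, while $u$ has some mass $a>c$. So the centered operator $\beta=\Pi/c-I$ has a positive average in the direction $u$. So does a centered increasing function $\alpha$ of the weights. Applying $\alpha$ and $\beta$ alternately multiplies the coefficient of $u$ by the product of these two averages, and multiplies the noise by the product of their standard deviations. The search succeeds when the first product is larger. The eigenvalue equation of $\Pi W\Pi$ turns out to be exactly such an alternation.

## 3 Main Result

We work under three conditions.

- *(B1) Weight bias:* $P$ and $Q$ are fixed and compactly supported in $(0,\infty)$, with $\operatorname{supp}P\subseteq\operatorname{supp}Q$ and $m_P>m_Q$.
- *(B2) Many communities:* $k\to\infty$ and $k=o(\sqrt n)$.
- *(B3) Density and separation:* $q\le 1/2$, $d/\log^4n\to\infty$, $p=o(kq)$, and $\theta_n\to\theta\in(0,\infty]$.

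The condition $p=o(kq)$ is automatic when $\theta$ is finite. All proofs are in Appendix A.

### 3.1 Recovery at sublinear rank

**Theorem 1.** *Assume (B1)–(B3) and $k\le r=o(n)$.*

*(a) If $\theta>1$, then $y$ finds the target and $\langle y,u\rangle^2\to1-\theta^{-2}$ in probability.*

*(b) If $\theta\le1$, then $y$ misses the target.*

**Remark 1.** Underestimates behave differently. The unit indicators $u_1,\dots,u_k$ of the communities satisfy $\sum_i\|\Pi u_i\|^2\le r$. If ties are broken symmetrically, the terms have equal expectations, so $E\langle y,u\rangle^2\le r/k$ however strong the signal. This is the asymmetry seen in the experiment of Ray et al.

### 3.2 Recovery at linear rank

The threshold combines a quantity from the graph with one from the weights. Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$, and define
$$\nu_\theta(dx)=\frac{\mathrm{sc}(dx)}{1+\theta^2-\theta x}+(1-\theta^{-2})_+\,\delta_{\theta+1/\theta},\qquad \nu_0=\mathrm{sc},\quad \nu_\infty=\delta_\infty .$$
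For $c\in[0,1)$, let $x_c\in(0,2]$ satisfy $\mathrm{sc}(|x|>x_c)=c$. For $c>0$ put
$$a=\nu_\theta(|x|>x_c),\qquad t=a/c-1 .$$

Let $w_{\max}=\max\operatorname{supp}Q$. For $\omega>w_{\max}$ put
$$G(\omega)=E_Q\frac1{\omega-w},\qquad \alpha_\omega(w)=\frac{1}{G(\omega)(\omega-w)}-1,$$
$$s(\omega)=E_P\alpha_\omega,\qquad v(\omega)=\operatorname{Var}_Q\alpha_\omega,\qquad \tilde v(\omega)=\operatorname{Var}_P\alpha_\omega .$$
These last three functions vanish at infinity. Finally let
$$\omega_c=\inf\Big\{\omega>w_{\max}:\ v<\tfrac c{1-c}\text{ on }[\omega,\infty)\Big\},\qquad \rho=\sup_{\omega>\omega_c}t\,s(\omega).$$

**Theorem 2.** *Assume (B1)–(B3) and $r/n\to c\in(0,1)$.*

*(a) If $\rho>1$, then $y$ finds the target. Moreover, in probability,*
$$\langle y,u\rangle^2\to\left(1+\frac{(a-c)^2\tilde v+c\,a(1-a)(1+v)}{a^2\,(c-(1-c)v)}\right)^{-1},\tag{1}$$
*where $v$ and $\tilde v$ are evaluated at the largest root of $t\,s(\omega)=1$.*

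*(b) If $\rho<1$ and $\omega_c>w_{\max}$, then $y$ misses the target.*

The condition $\omega_c>w_{\max}$ always holds for small $c$. It holds for every $c$ when $v$ is unbounded, for example when $Q$ is uniform on an interval.

**Corollary 3.** *Assume (B1)–(B3).*

*(a) Suppose the weights take two values, the larger with probability $P_+$ under $P$ and $Q_+$ under $Q$. Let $b=(P_+-Q_+)/\sqrt{Q_+(1-Q_+)}$. For $0<c<1-Q_+$ we have $\omega_c>w_{\max}$ and*
$$\rho=b\cdot\frac{a-c}{\sqrt{c(1-c)}} .$$
*In particular, when $\theta=\infty$ the critical rank is $nb^2/(1+b^2)$.*

*(b) For arbitrary $P$ and $Q$ there are $c>0$ and $\theta_0<1$ such that rank $\lfloor cn\rfloor$ finds the target for every $\theta\in(\theta_0,\infty]$.*

The restriction in (a) is natural. For $c>1-Q_+$, a dimension count shows that the leading eigenvalue has multiplicity of order $n$, so $y$ is not determined.

**Remark 2.** Ray et al. threshold the unwhitened vector, which here is proportional to $Xy$. Up to a constant shift of its entries this is $(X-q\mathbf 1\mathbf 1^T)y$. After normalization, that vector also finds the target in Theorems 1(a) and 2(a).

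### 3.3 Recovery with other spectral methods

Truncation is one of many ways to combine the two matrices. We now determine how far any polynomial combination can go. Let $Y=(X-q\mathbf 1\mathbf 1^T)/\sqrt d$. Suppose $P$ has density $\ell$ with respect to $Q$, and put $\chi^2=E_Q(\ell-1)^2$.

For a self-adjoint polynomial $F$ in two noncommuting variables, let $\mu_F$ be its law at a free pair with laws $\mathrm{sc}$ and $Q$. This is the limiting eigenvalue law of $F(Y,W)$ when there are no communities.

**Theorem 4.** *Assume (B1)–(B3) and $\theta<1$.*

*(a) Suppose $\theta^2(1+\chi^2)<1$. For every fixed $F$, all eigenvalues of $F(Y,W)$ lie within $o(1)$ of $\operatorname{supp}\mu_F$ with high probability. If $\mu_F$ has no atoms, then all unit eigenvectors have overlap $o(1)$ with $u$.*

*(b) Suppose $\theta^2(1+\chi^2)>1$ and $\ell$ is bounded. Let $\epsilon=(1-\theta^2)/(\theta^2\chi^2)\in(0,1)$. Then the leading eigenvector of*
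$$M=Y-\frac1\theta\,\mathrm{diag}\Big(\frac1{1-\epsilon+\epsilon\,\ell(w_j)}\Big)$$
*finds the target. Its eigenvalue tends to $\theta$ and is separated from the others by a constant gap.*

Boundedness of $\ell$ can be arranged by rounding the weights to finitely many values, since a fine enough rounding preserves the strict inequality.

### 3.4 Comparison

The guarantee of [Ray et al., 2018] uses the exact value of $k$. Its separation condition, with its logarithmic factors, corresponds to $\theta=\infty$. It also requires the fluctuations of the weights to be small compared with their bias. Corollary 3(b) uses a rank that does not depend on $k$, allows any fixed bias, and reaches below $\theta=1$. Their result does allow unequal community sizes and a separate weight law for each community, which we do not treat.

Because of the gap in Theorem 4(b), power iteration needs $O(\log n)$ products with a sparse-plus-rank-one matrix. This takes $O(|E|\log n)$ time, compared with their $O(n^2k)$, but it requires the model parameters.

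Theorem 4(a) concerns spectra and is not a general hardness result. In the model with one planted subgraph, nonlinear message passing goes further than linear methods [Hajek et al., 2018].

## 4 Numerical Illustration

The values below are evaluations of our formulas, not simulations. Write $x_c=2\cos(\phi/2)$. Expanding the density of $\nu_\theta$ in Chebyshev polynomials and integrating gives, for $\theta\le1$,
$$c=\frac{\phi-\sin\phi}\pi,\qquad a=\frac1\pi\Big(\phi-(\theta^{-2}-1)\arctan\frac{\theta^2\sin\phi}{1-\theta^2\cos\phi}\Big).\tag{2}$$
The synthetic weights of Ray et al. have $P_+=0.8$ and $Q_+=0.2$, so $b=3/2$. The table lists $\rho$, with successes in bold.

| $r/n$ | 0.0075 | 0.058 | 0.18 | 0.39 |
|---|---|---|---|---|
| $\theta^2=2/3$ | 0.92 | **1.04** | 0.87 | 0.65 |
| $\theta^2=1$ | **2.76** | **1.77** | **1.24** | 0.85 |
| $\theta=\infty$ | **17.2** | **6.06** | **3.18** | **1.87** |

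At $\theta^2=2/3$ the true rank fails, while keeping about 6% of all directions succeeds. With a strong signal, the method tolerates ranks up to $9n/13$. The threshold of Theorem 4 for these weights is $\theta^2=4/13$.

## 5 Conclusion and Discussion

With side information, the rank in Community Search is a tuning parameter, and at weak signal its useful values are of order $n$. Three directions remain open. *(A)* When the standardized bias $b$ tends to zero and $\theta>1$, our formulas suggest a critical rank near $nb^2(1-\theta^{-2})^2$. A proof would need finer eigenvector estimates. *(B)* The version with sample splitting should have its own phase diagram. *(C)* We have not treated the critical cases $\rho=1$ and $\theta^2(1+\chi^2)=1$.

## Appendix A. Rank-$r$ Search: Proofs

We first solve a limiting model exactly, and then show that it describes the random matrices.

### A.1 Perturbation Analysis

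For $R\in\{P,Q\}$ consider the Hilbert space
$$\mathcal F=\bigoplus_{l\ge0}L^2(Q)^{\otimes l}\otimes L^2(R).$$
Call the $l$-th summand *level $l$*. The *root* $u$ is the constant function $1$ at level 0. The operator $W$ multiplies by the leftmost variable. Let $L\psi=1\otimes\psi$ and $H=L+L^*$. The adjoint $L^*$ kills level 0, and on other levels it integrates out the leftmost variable. By induction on the level, $u$ is cyclic for $H$ and $W$.

For $0\le\vartheta<\infty$ put $X_\vartheta=H+\vartheta uu^*$. Define $f(X_\infty)$ to be $f(\infty)$ on $u$ and, on $u^\perp$, the function $f$ of the compression of $H$. We denote this model by $\mathcal F(R,\vartheta)$. Set
$$\mathcal A=\ker L^*\ominus u,\qquad\mathcal B=\operatorname{range}L,\qquad\mathcal E=\overline{\operatorname{span}}\{L^ju:j\ge0\},$$
so that $\mathcal F=\mathbb Cu\oplus\mathcal A\oplus\mathcal B$.

The isometry $L$ raises the level, so $\mathcal F=\bigoplus_jL^j\ker L^*\cong\ell^2(\mathbb N)\otimes\ker L^*$. In this picture $H$ is the adjacency operator of the half-line, whose spectral measure at the endpoint is $\mathrm{sc}$. The spike changes only the action on $\mathcal E$. The spectral measure of $X_\vartheta$ at $u$ has Cauchy transform $G_{\rm sc}/(1-\vartheta G_{\rm sc})$, and is therefore $\nu_\vartheta$. In particular, $X_\vartheta$ has no eigenvalue in $[-2,2]$.

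Let $\alpha$ and $\beta$ be bounded real functions with $E_Q\alpha=0$ and $\int\beta\,d\,\mathrm{sc}=0$. We call them *centered*, and use the same letters for $\alpha(W)$ and $\beta(X_\vartheta)$. Put
$$s=E_R\alpha,\quad t=\int\beta\,d\nu_\vartheta,\quad v_\alpha=E_Q\alpha^2,\quad v_\beta=\int\beta^2d\,\mathrm{sc}.$$

**Lemma 5.**

*(a) The operator $\alpha$ maps $\mathcal B$ into the part of $\mathcal A$ orthogonal to level 0, multiplying norms by $\sqrt{v_\alpha}$. The vector $(\alpha-s)u$ lies in $\mathcal A$ and in level 0.*

*(b) The operator $\beta$ maps $\mathcal A$ into $\mathcal B\cap\mathcal E^\perp$, multiplying norms by $\sqrt{v_\beta}$. The vector $(\beta-t)u$ lies in $\mathcal B\cap\mathcal E$.*

*(c) If $T_1,\dots,T_m$ are centered functions, alternately of $W$ and of $X_\vartheta$, then $\langle u,T_1\cdots T_mu\rangle=\prod_i\langle u,T_iu\rangle$.*

*Proof.* Part (a) follows from $\alpha(1\otimes\psi)=\alpha\otimes\psi$.

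For (b), the space $\mathcal E^\perp\cong\ell^2(\mathbb N)\otimes\mathcal A$ is invariant and $X_\vartheta=H$ on it. Hence $\langle\psi',f(X_\vartheta)\psi\rangle=\langle\psi',\psi\rangle\int f\,d\,\mathrm{sc}$ for $\psi,\psi'\in\mathcal A$. Take $f=\beta$ and $f=\beta^2$. Also $\beta u\in\mathcal E$ and $\mathcal E\ominus u\subseteq\mathcal B$.

Thus $\alpha$ maps $zu+\mathcal B$ into $szu+\mathcal A$, and $\beta$ maps $zu+\mathcal A$ into $tzu+\mathcal B$. Iterating gives (c). ∎

By (c), $H$ and $W$ are free in $\mathcal F(Q,0)$. Since $u$ is cyclic, this is the standard faithful representation of a free pair with laws $\mathrm{sc}$ and $Q$.

**Lemma 6 (Alternation).** *Suppose $v_\alpha v_\beta<1$.*

*(a) If $st\ne1$, there is a constant $C$ such that $\|\xi\|+\|\eta\|\le C(\|\xi-\alpha\eta\|+\|\eta-\beta\xi\|)$ for all $\xi,\eta\in\mathcal F$.*

*(b) If $st=1$, the solutions of $\xi=\alpha\eta$, $\eta=\beta\xi$ form a line. For the solution with $\langle u,\xi\rangle=1$, the vector $y=\xi+\eta$ has level-0 part $t(1+\alpha)u$. It satisfies $\langle u,y\rangle=1+t$ and*
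$$\|y\|^2=(1+t)^2+\frac{t^2(1+v_\beta)\operatorname{Var}_R\alpha+(1+v_\alpha)\operatorname{Var}_{\nu_\vartheta}\beta}{1-v_\alpha v_\beta}.\tag{3}$$

*Proof.* Write $\xi=\xi_0u+\xi_{\mathcal A}+\xi_{\mathcal B}$, and likewise for $\eta$. First consider an exact solution. Taking adjoints in Lemma 5 gives
$$\|\xi_{\mathcal B}\|\le\sqrt{v_\alpha}\,\|\eta_{\mathcal A}\|,\qquad\|\eta_{\mathcal A}\|\le\sqrt{v_\beta}\,\|\xi_{\mathcal B}\|,$$
so both components vanish. The system is then equivalent to
$$\xi_0=s\eta_0,\qquad\eta_0=t\xi_0,\qquad\xi_{\mathcal A}=\eta_0(\alpha-s)u+\alpha\eta_{\mathcal B},\qquad\eta_{\mathcal B}=\xi_0(\beta-t)u+\beta\xi_{\mathcal A}.$$
The map $\alpha\beta$ is a strict contraction on $\mathcal A$. So the last two equations have a unique solution for each $(\xi_0,\eta_0)$.

For an approximate solution, each of these relations holds up to a constant times the defect. When $st\ne1$ this bounds, in turn, $(\xi_{\mathcal B},\eta_{\mathcal A})$, $(\xi_0,\eta_0)$ and $(\xi_{\mathcal A},\eta_{\mathcal B})$. This proves (a).

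When $st=1$, the solutions are the multiples of the one with $(\xi_0,\eta_0)=(1,t)$. By Lemma 5, both sums in the last two equations are orthogonal. Hence
$$\|\xi_{\mathcal A}\|^2=t^2\operatorname{Var}_R\alpha+v_\alpha\|\eta_{\mathcal B}\|^2,\qquad\|\eta_{\mathcal B}\|^2=\operatorname{Var}_{\nu_\vartheta}\beta+v_\beta\|\xi_{\mathcal A}\|^2,$$
which gives (3). Finally $y=(1+\alpha)(tu+\eta_{\mathcal B})$, and $\alpha$ preserves levels. ∎

For $c\in(0,1)$ define
$$\lambda_c(\omega)=\omega-\frac{1-c}{G(\omega)} .$$
Its derivative is $c-(1-c)v(\omega)$, so it increases to infinity on $(\omega_c,\infty)$.

**Lemma 7 (Spectrum of the compression).** *In $\mathcal F(R,\vartheta)$, let $\Pi=\mathbf 1\{|X_\vartheta|>x_c\}$ and let $T$ be the compression of $W$ to its range. Take $\alpha=\alpha_\omega$ and $\beta=\Pi/c-I$.*

*(a) For $\omega>\omega_c$, the number $\lambda_c(\omega)$ lies in the spectrum of $T$ if and only if $st=1$. It is then a simple eigenvalue, with the eigenvector $y$ of Lemma 6. This never happens when $R=Q$.*

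*(b) If $\omega_c>w_{\max}$, then $\lambda_c(\omega_c)$ lies in the spectrum of $T$.*

*Proof.* (a) Here $v_\beta=(1-c)/c$, so $v_\alpha v_\beta<1$. Given $y$ in the range of $\Pi$, put $\eta=G(\omega)(\omega-W)y$ and $\xi=y-\eta$. Then
$$\xi=\alpha\eta,\qquad\beta\xi-\eta=\frac{(1-c)y-\Pi\eta}{c}=\frac{G(\omega)}c\,\big(T-\lambda_c(\omega)\big)y .$$
Conversely, every solution of the system arises this way, from $y=\xi+\eta=\Pi\xi/c$. Apply Lemma 6 to exact and approximate eigenvectors. When $R=Q$ we have $s=0$.

(b) At $\omega=\omega_c$ we have $v_\alpha v_\beta=1$, so $\alpha\beta$ is an isometry of $\mathcal A$. The nonzero vector $\psi=\alpha Lu$ is orthogonal to its range, because $Lu\in\mathcal E$ and $\beta\mathcal A\perp\mathcal E$. So the vectors $(\alpha\beta)^j\psi$ are orthogonal and have equal norms.

Put $\xi=\sum_{j<m}(\alpha\beta)^j\psi$, $\eta=\beta\xi$ and $y=\xi+\eta=\Pi\xi/c$. Then $\|y\|\ge\sqrt m\|\psi\|$, while $\|y-(1+\alpha)\eta\|\le2\|\psi\|$. Thus $\eta=G(\omega)(\omega-W)y+O(1)$. Since $\Pi\eta=(1-c)y$, we get $\|(T-\lambda_c(\omega_c))y\|=O(1)$. Let $m\to\infty$. ∎

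### A.2 Concentration

Of (B1), this subsection uses only compact supports with $\operatorname{supp}P\subseteq\operatorname{supp}Q$. We rely on four published results.

**(F1)** [Bandeira and van Handel, 2016]. Consider a symmetric $n\times n$ matrix with independent centered entries bounded by 1, whose variances sum to at most $\sigma^2$ in each row. Its norm is $O(\sigma+\sqrt{\log n})$ with high probability.

**(F2)** [Brailovskaya and van Handel, 2024]. Let $Z=Z_0+\sum_iZ_i$ be a sum of $N\times N$ self-adjoint matrices. Suppose $Z_0$ is deterministic and the $Z_i$ are independent and centered, with norms at most $B$. Put $\sigma^2=\|E(Z-Z_0)^2\|$ and $\sigma_*^2=\sup E|\langle\psi,(Z-Z_0)\psi'\rangle|^2$ over unit vectors. With probability at least $1-Ne^{-x}$, the spectra of $Z$ and of a Gaussian matrix with the same mean and covariance are within Hausdorff distance $C(\sigma_*x^{1/2}+B^{1/3}\sigma^{2/3}x^{2/3}+Bx)$.

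**(F3)** [Fan et al., 2021]. Take a normalized GOE matrix and a deterministic symmetric matrix whose eigenvalue law tends to $Q$ and whose spectrum tends to $\operatorname{supp}Q$. They converge strongly to a free pair with laws $\mathrm{sc}$ and $Q$. That is, the norms of all polynomials converge almost surely, and hence so do the spectra of self-adjoint polynomials with matrix coefficients.

**(F4)** [Haagerup and Thorbjørnsen, 2005]. Let $(S_1,S_2)$ and $(T_1,T_2)$ be bounded self-adjoint pairs. Suppose that, for all Hermitian matrices $A_0,A_1,A_2$ of a common size, the spectrum of $A_0\otimes I+\sum A_i\otimes T_i$ is contained in that of $A_0\otimes I+\sum A_i\otimes S_i$. Then $S_i\mapsto T_i$ extends to a unital $*$-homomorphism of the generated C\*-algebras.

Let $K=\sum_iu_iu_i^T$, $e=\mathbf 1/\sqrt n$ and $D=\mathrm{diag}(\mathbf 1_{V_1})$. Resample the edges inside communities with probability $q$. Let $H$ be the resulting Erdős–Rényi adjacency matrix, centered and divided by $\sqrt d$. By (F1), the centered diagonal blocks, before and after resampling, have norm $O(\sqrt{np/k}+\sqrt{\log n})=o(\sqrt d)$. So, in operator norm,
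$$Y=H+\theta_nK+o(1),\qquad \frac X{\sqrt d}=H+\Theta+o(1),\qquad\Theta=\theta_nK+\frac{nq}{\sqrt d}\,ee^T.\tag{4}$$

For a word $F$ in $H,W,D$, let $\langle F\rangle_P$ be its expectation at the root of the model with $R=P$, where $D$ is the projection onto level 0. Define $\langle F\rangle_Q$ with $R=Q$ and $D=0$.

**Lemma 8 (Moments).** *For every word $F$, in probability,*
$$\big\|KFK-\langle F\rangle_P\,uu^T-\langle F\rangle_Q(K-uu^T)\big\|\to0,\qquad\frac nk\sum_{j\notin V_1}(Fu)_j^4\to0 .$$

*Proof.* The entry $N_{ii'}=u_i^TFu_{i'}$ is $k/n$ times a sum over walks of bounded length from $V_i$ to $V_{i'}$. The diagonal factors are bounded. An edge used once has mean zero. An edge used $l\ge2$ times contributes at most $n^{-1}d^{1-l/2}$. Group the walks into finitely many shapes. A connected shape has $n_E$ edges and $n_V\le n_E+1$ vertices.

*Means.* For $i=i'$, a shape has at most $(n/k)n^{n_V-1}$ labelings. It contributes $O(d^{-1/2})$ unless it is a tree with every edge used exactly twice. In such a tree the root lies in $V_i$, and the other vertices lie outside $V_1$ for a $1-O(1/k)$ fraction of the labelings. These trees correspond to the nonzero terms obtained by expanding each $H$ as $L+L^*$. Hence $EN_{11}\to\langle F\rangle_P$, and $EN_{ii}\to\langle F\rangle_Q$ uniformly over $i>1$.

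For $i\ne i'$, a second vertex is constrained and the walk cannot be a doubled tree. So $EN_{ii'}=O(1/(k\sqrt d))$, and these entries form a matrix of norm $O(d^{-1/2})$.

*Variances.* Two walks have zero covariance unless they share a vertex and together use every edge at least twice. Their union is then connected, and the covariance is $O(n^{-n_E})$. One constrained vertex gives $\operatorname{Var}N_{ii}=O(k/n)$. Two give $\operatorname{Var}N_{ii'}=O(1/n)$ for $i\ne i'$. Hence $E\|N-EN\|_F^2=O(k^2/n)\to0$.

*Fourth moment.* The expectation of $\sum_{j\notin V_1}(Fu)_j^4$ is $(k/n)^2$ times a sum over four walks from a common node outside $V_1$ into $V_1$. Shapes with at least two distinct final vertices contribute $O(1/n)$. If there is a single final vertex, the union either contains a cycle or is a tree in which some edge is used by all four walks. These shapes contribute $O(k/(nd))$. Both bounds are $o(k/n)$, and Markov's inequality finishes the proof. ∎

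**Passing to the limit.** Conditionally on the weights, apply (F2) to $A_0\otimes I+A_1\otimes H+A_2\otimes W$ with $x=2\log n$. Here $\sigma=O(1)$, $\sigma_*=O(n^{-1/2})$ and $B=O(d^{-1/2})$, so the error is $o(1)$. The Gaussian counterpart of $H$ is a GOE matrix without its diagonal, which has norm $o(1)$. By (F3), the spectrum of this linear expression converges in probability to its spectrum in $\mathcal F(Q,0)$.

To prove convergence in probability, it suffices to prove almost sure convergence along a further subsequence of any subsequence. We may therefore fix an outcome on which the following all hold: (4), Lemma 8, the semicircle law for $H$, and the preceding spectral convergence for all rational $A_i$.

Fix a nonprincipal ultrafilter. Let $\mathcal H$ be the ultraproduct of the spaces $\mathbb C^n$, that is, bounded sequences of vectors modulo those whose norms have limit zero. Bounded matrix sequences act on $\mathcal H$, and we keep their names. The spectrum of a self-adjoint sequence consists of the limits of its eigenvalues. Its leading unit eigenvectors define an eigenvector at the top of that spectrum. A limit that is the same for every ultrafilter is an ordinary limit.

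**Lemma 9 (Structure of the limit).** *Let $r\ge k$ and $r/n\to c\in[0,1)$. There is a decomposition $\mathcal H=\mathcal C\oplus\mathcal C^\perp$, invariant under $H,W,\Pi$, with the following properties.*

*(a) The space $\mathcal C$ is an orthogonal sum of one copy of $\mathcal F(P,\theta)$ rooted at $u$, one copy of $\mathcal F(Q,\infty)$ rooted at $e$, and copies of $\mathcal F(Q,\theta)$. On each, $\Pi=\mathbf 1\{|X_\vartheta|>x_c\}$. On the first, $D$ is the projection onto level 0.*

*(b) The pair $(H,W)$ on $\mathcal H$ is the image of the free pair under a $*$-homomorphism. On $\mathcal C^\perp$ we have $\Pi\le f(H)$ for every continuous $f\ge0$ that equals 1 near $\{|x|\ge x_c\}$.*

*(c) If $\theta<\infty$, then $Y$ acts as $X_\theta$ on every summand of $\mathcal C$, and as $H$ on $\mathcal C^\perp$.*

*Proof.* The homomorphism exists by (F4).

Since $\langle e,u\rangle=k^{-1/2}\to0$, the range of $K$ in $\mathcal H$ has an orthonormal basis containing $u$ and $e$. By Lemma 8, the basis vectors generate mutually orthogonal cyclic subspaces for $H,W,D$. These are isomorphic to the model with $R=P$ for $u$, and with $R=Q$ for the others. Let $\mathcal C$ be their sum. Part (c) follows from (4).

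For nonreal $z$ let $S=(z-H)^{-1}$. With inverses taken on the range of $K$,
$$(z-H-\Theta)^{-1}=S+SK(\Theta^{-1}-KSK)^{-1}KS .$$
In the limit, $KSK=G_{\rm sc}(z)K$ and $\Theta^{-1}=\theta^{-1}(K-ee^*)$. The middle inverse is bounded because $G_{\rm sc}(z)$ is not real. So the right side equals $S$ on $\mathcal C^\perp$, and equals the resolvent of the stated $X_\vartheta$ on each summand. By Stone–Weierstrass, for every continuous $f$ on $\mathbb R\cup\{\infty\}$, the operator $f(X/\sqrt d)$ is $f(H)$ on $\mathcal C^\perp$ and $f(X_\vartheta)$ on each summand.

The $(r+1)$-st singular value of $X/\sqrt d$ tends to $x_c$. This follows from the semicircle law, $\|H\|\to2$, and $\operatorname{rank}\Theta=k\le r$ with $k=o(n)$. Hence
$$f_-(X/\sqrt d)\le\Pi\le f_+(X/\sqrt d)$$
for continuous $0\le f_\pm\le1$ such that $f_-=0$ near $[-x_c,x_c]$ and $f_+=1$ near $\{|x|\ge x_c\}$. Let both functions tend to the indicator. No $X_\vartheta$ has an eigenvalue at $\pm x_c$, so for $\psi\in\mathcal C$,
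$$\|(\Pi-f_-)\psi\|^2\le\langle\psi,(f_+-f_-)\psi\rangle\to0 .$$
Thus $\Pi$ preserves $\mathcal C$ and acts as stated in (a). The upper inequality gives (b). ∎

**Lemma 10 (Thresholding).** *Let $\gamma_0>0$ be a constant. Suppose every such limit of $y$ lies in $\mathcal F(P,\theta)$ and has level-0 part $g(W)u$, with $g$ continuous and $|g|\ge\gamma_0$. Then $y$ finds the target.*

*Proof.* Fix $\gamma<\gamma_0$. Since $\|Dy-g(W)u\|\to0$, only $o(n/k)$ target nodes fall below the threshold.

Take any sets $J\subseteq V_1^c$ with $|J|\le n/k$. By Cauchy–Schwarz and Lemma 8, each vector $Fu$ has vanishing mass on $J$. These vectors span a dense subspace of $\mathcal F(P,\theta)$, so $y$ also has vanishing mass on $J$. Therefore only $o(n/k)$ nodes outside the target exceed the threshold. ∎

### A.3 Recovery at a Given Rank

We first bound $\Pi W\Pi$ on $\mathcal C^\perp$. For $c<c'<1$, choose $f\le\mathbf 1\{|x|>x_{c'}\}$ in Lemma 9(b). Lemma 7(a), applied in $\mathcal F(Q,0)$ with $c'$, gives
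$$\|\Pi W\Pi|_{\mathcal C^\perp}\|=\|W^{1/2}\Pi W^{1/2}|_{\mathcal C^\perp}\|\le\|W^{1/2}f(H)W^{1/2}\|\le\lambda_{c'}(\omega)\quad\text{for all }\omega>\omega_{c'} .\tag{5}$$
We also use the following expansions as $\omega\to\infty$, where $\sigma_Q^2$ is the variance of $Q$:
$$1/G(\omega)=\omega-m_Q+O(1/\omega),\qquad v(\omega)\sim\sigma_Q^2/\omega^2,\qquad s(\omega)\sim(m_P-m_Q)/\omega .\tag{6}$$

**Proof of Theorem 1.** Take $\omega=2\sigma_Q/\sqrt{c'}$ in (5) and let $c'\to0$. By (6), the norm on $\mathcal C^\perp$ is at most $m_Q$.

On a summand $\mathcal F(R,\vartheta)$, the projection $\Pi=\mathbf 1\{|X_\vartheta|>2\}$ vanishes if $\vartheta\le1$. Otherwise its range is spanned by the unit vector
$$\psi=\sqrt{1-\vartheta^{-2}}\sum_{j\ge0}\vartheta^{-j}L^ju,\qquad\text{with}\quad\langle\psi,W\psi\rangle=m_Q+(m_R-m_Q)(1-\vartheta^{-2}).$$
If $\theta>1$, the only value above $m_Q$ comes from the target summand. So $y$ is that vector up to sign, and Lemma 10 gives (a).

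If $\theta\le1$, we have shown that $\|\Pi W\Pi\|\le m_Q+o(1)$ for all admissible weight laws. Apply this to auxiliary weights that equal 2 on $V_1$, and elsewhere equal 2 with probability $\delta$ and 1 otherwise. Their matrix dominates $I+D$, so $\|\Pi D\Pi\|\le\delta+o(1)$. Since $\delta$ is arbitrary and $y=\Pi y$, part (b) follows. ∎

**Proof of Theorem 2.** Since $\omega_{c'}\le\omega_c$, we may let $c'\downarrow c$ and then $\omega\downarrow\omega_c$ in (5). Together with Lemmas 7 and 9, this shows that the spectrum of $\Pi W\Pi$ above $\lambda_c(\omega_c+)$ is exactly
$$\{\lambda_c(\omega):\ \omega>\omega_c,\ t\,s(\omega)=1\}.\tag{7}$$
Each point is a simple eigenvalue whose eigenvector lies in $\mathcal F(P,\theta)$.

(a) If $\rho>1$, a largest root exists because $s$ is continuous and vanishes at infinity. So $y$ is the normalized vector of Lemma 6(b). The function $1+\alpha_\omega$ is bounded below by a positive constant, so Lemma 10 applies. To obtain (1), substitute $1+t=a/c$, $v_\beta=(1-c)/c$ and $\operatorname{Var}_{\nu_\theta}\beta=a(1-a)/c^2$ into (3).

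(b) By Lemma 7(b), $y^TWy\ge\lambda_c(\omega_c)-o(1)$. We show that raising the weights of the target does not raise the leading eigenvalue.

Form $W'$ by adding $\epsilon$ to every target weight, and to each other weight independently with probability $\delta$. Use primes for the associated quantities. The new laws satisfy the support condition. Fix $\epsilon>0$ so small that $w_{\max}+\epsilon<\omega_c$ and, for all small $\delta$, $t\,s'<1$ on $[\omega_c,\infty)$. This is possible because $s'\to s$ uniformly there as $\epsilon,\delta\to0$.

Fix $\omega_1>\omega_c$. For small $\delta$ we also have $v'<c/(1-c)$ on $[\omega_1,\infty)$. Applying (7) to $W'$ gives
$$\lambda_c(\omega_c)+\epsilon\|Dy\|^2-o(1)\le y^TW'y\le\omega_1-\frac{1-c}{G'(\omega_1)}+o(1),$$
where $G'$ is the function $G$ for the new law. Let $\delta\to0$ and then $\omega_1\downarrow\omega_c$. The right side tends to $\lambda_c(\omega_c)$, so $\|Dy\|\to0$. ∎

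**Proof of Remark 2.** If $\theta=\infty$, then $Yy/\theta_n$ tends to $Ky=\langle u,y\rangle u$. If $\theta<\infty$ and $c=0$, the limit $y$ is an eigenvector of $Y$.

Otherwise $Yy$ is proportional to $f(X_\theta)(u+\xi_{\mathcal A})$, where $f(x)=x\mathbf 1\{|x|>x_c\}$ is centered. By Lemma 5(b), the level-0 part of this vector is $(\int f\,d\nu_\theta)u$. The integral is positive because $\nu_\theta$ favors $x$ over $-x$ for $x>0$. Lemma 10 applies in each case. ∎

**Proof of Corollary 3.** (a) On a two-point support, $\alpha_\omega$ is an increasing affine function of $w$, so $s=b\sqrt v$. Also $v\to(1-Q_+)/Q_+$ as $\omega\downarrow w_{\max}$. For $c<1-Q_+$ this limit exceeds $c/(1-c)$. Hence $\omega_c>w_{\max}$ and $\sup_{\omega>\omega_c}v=c/(1-c)$, which gives the formula. When $\theta=\infty$ we have $a=1$.

(b) At $\theta=1$, formula (2) gives $a\asymp c^{1/3}$ as $c\to0$. Take $\omega=2\sigma_Q/\sqrt c$. By (6), $\omega>\omega_c$ and $t\,s(\omega)\asymp c^{-1/6}$. Fix $c$ so small that this exceeds 1. Symmetrizing the density of $\nu_\theta$ gives
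$$1-a=\int_{-x_c}^{x_c}\Big(1+\theta^2-\frac{\theta^2x^2}{1+\theta^2}\Big)^{-1}\mathrm{sc}(dx).$$
So $a$ is continuous in $\theta$ and increasing for $\theta\ge1$. Therefore $\rho>1$ on $(\theta_0,\infty]$ for some $\theta_0<1$. ∎

### A.4 Recovery with Other Spectral Methods

Let $U_l$ be the orthonormal polynomials of $\mathrm{sc}$. Their generating function is $\sum_{l\ge0}z^lU_l(x)=(1+z^2-zx)^{-1}$, so $\int U_l\,d\nu_\theta=\theta^l$ for $\theta<1$.

**Proof of Theorem 4(a).** Let $p_l$, $l\ge1$, be the centered orthonormal polynomials of $Q$. The identity and the alternating products of the $U_l$ and $p_l$ are orthonormal for the free trace. They span all polynomials in the two variables, modulo polynomials in $w$ that vanish on $\operatorname{supp}Q$.

In $\mathcal F(R,\theta)$, the root expectation of such a product factorizes by Lemma 5(c). For both choices of $R$, Bessel's inequality and the generating function give
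$$\sum_{l\ge1}(E_Rp_l)^2\le\chi^2,\qquad\sum_{l\ge1}\Big(\int U_l\,d\nu_\theta\Big)^2=\frac{\theta^2}{1-\theta^2}.$$
By hypothesis the product of these bounds is less than 1. So the root expectations of all alternating products are square summable. By Cauchy–Schwarz, every polynomial $F$ satisfies
$$|\langle u,F(X_\theta,W)u\rangle|\le C\,\|F(H,W)u\|_{\mathcal F(Q,0)}\le C\,\|F\|_{\rm free}.\tag{8}$$

Apply (8) to $B^*(F^*F)^mB$, where $B$ is any polynomial, and let $m\to\infty$. The spectral measure of $F^*F$ at $Bu$ is then supported in $[0,\|F\|_{\rm free}^2]$. Since $u$ is cyclic, $\|F(X_\theta,W)\|\le\|F\|_{\rm free}$.

By Lemma 9(b) and (c), the same bound holds for $F(Y,W)$ on all of $\mathcal H$. So $(Y,W)$ is the image of the free pair under a $*$-homomorphism. For self-adjoint $F$, the spectrum of $F(Y,W)$ therefore lies in $\operatorname{supp}\mu_F$.

Let $\mu$ be the spectral measure of $F(Y,W)$ at $u$. By (8), $|\int f\,d\mu|\le C\|f\|_{L^2(\mu_F)}$ for polynomials $f$, and hence for continuous $f$. If $\mu_F$ has no atoms, then neither does $\mu$. So every eigenvector in $\mathcal H$ is orthogonal to $u$. ∎

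**Proof of Theorem 4(b).** Replace each weight by $-1/(\theta(1-\epsilon+\epsilon\ell(w_j)))$, so that $M=Y+W$. The new weights are bounded, satisfy the support condition, and have $w_{\max}<0$.

Write $h=1/(\omega-w)$ and $G=E_Qh$. At $\omega=0$ we have $h=\theta(1-\epsilon+\epsilon\ell)$, so
$$G=\theta,\qquad E_Qh^2=\theta^2+\epsilon(1-\theta^2)<1,\qquad\theta E_Ph=1 .$$
Choose $\delta>0$ such that $-\delta>w_{\max}$ and $E_Qh^2<1$ for all $\omega\ge-\delta$. On this range $G<1$, and $\lambda(\omega)=\omega+G$ increases to infinity.

In $\mathcal F(R,\vartheta)$ with $\vartheta\in\{0,\theta\}$, take $\alpha=h/G-1$ and $\beta=\sum_{l\ge1}G^lU_l$. Then
$$v_\alpha v_\beta=\frac{E_Qh^2-G^2}{1-G^2}<1,\qquad t=\frac{\vartheta G}{1-\vartheta G},\qquad st=1\iff\vartheta E_Rh=1 .$$
Given $y$, put $\xi=(1+\beta)^{-1}y$ and $\eta=(1+\alpha)^{-1}y$. Both defects in Lemma 6 equal
$$\xi+\eta-y=G\,\big(\lambda(\omega)-X_\vartheta-W\big)y .$$
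Hence $\lambda(\omega)$ lies in the spectrum of $X_\vartheta+W$ exactly when $\vartheta E_Rh=1$, and it is then a simple eigenvalue.

For $R=Q$ this never happens, because $\vartheta G<1$. For $R=P$ and $\vartheta=\theta$ it happens only at $\omega=0$, because $E_Ph$ is strictly decreasing. By Lemma 9(b) and (c), the spectrum of $M$ above $\lambda(-\delta)$ is therefore the single simple eigenvalue $\lambda(0)=\theta$. Its eigenvector lies in $\mathcal F(P,\theta)$ and has level-0 part proportional to $h$, which is at least $\theta(1-\epsilon)$. Lemma 10 completes the proof. ∎
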